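\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_\phi}
\newcommand{\s}[1]{\mathsf{#1}}
\begin{document}

\title{The Price of Anarchy in Adaptive Networks:\\ A Fourth-Root Law for Gaussian Tracking\\ with Common Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive network can be viewed as a game in which each node chooses how to use its neighbors' estimates. We determine how much accuracy is lost when these choices are left to self-interest. In our model, $N$ nodes on a connected undirected graph track a Gaussian random walk. They have a common regression matrix, independent Gaussian noises of arbitrary variances, and knowledge of the model. Each node chooses a causal linear filter to minimize its own mean-square error, and its neighbors see only the resulting estimate. This game has a unique equilibrium outcome. We prove that the steady-state error of every node at equilibrium is at most $96N^{1/4}$ times the least error that any protocol could achieve on the same graph with unlimited messages. The exponent $1/4$ is exact. We construct networks, with unequal noise variances and sensorless relays, in which switching off one of the two best sensors lowers the equilibrium error of every node by a factor of order $N^{1/4}$. We also give an explicit slow-drift condition under which selfish nodes nearly match a fusion center.
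\end{abstract}

\begin{IEEEkeywords}
Adaptive networks, distributed tracking, price of anarchy, information diffusion, social learning.
\end{IEEEkeywords}

\section{Introduction}

The nodes of an adaptive network estimate a common parameter by combining their own measurements with the estimates of their neighbors. Such networks are meant to follow a parameter that keeps changing. Old data then lose their value, so any slowness in spreading information causes a permanent loss of accuracy.

We consider $N\ge2$ nodes on a connected undirected graph of diameter $D$. In slots $t=1,2,\dots$, the parameter $\bm w^0_t\in\mathbb R^M$ and the data of node $i$ obey
\begin{equation}
\bm w^0_t=\bm w^0_{t-1}+\bm\omega_t,\qquad \bm d_i(t)=\bm U\bm w^0_t+\bm v_i(t).\label{model}
\end{equation}
The vectors $\bm w^0_0$, $\bm\omega_t$ and $\bm v_i(t)$ are independent, centered and Gaussian, with covariances $c_0\bm Q$, $\bm Q>0$ and $\sigma_i^2\bm I$, where $c_0\ge0$ and $\sigma_i>0$. The regression matrix is common to all nodes, and $\bm R_u=\bm U^T\bm U>0$. A node may have no sensor, which we write as $\sigma_i=\infty$, but at least one node has one. The graph and the statistics are known to all nodes.

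Most algorithms for such networks prescribe a combination rule \cite{lms,limits}. Jiang, Chen and Liu \cite{jcl} proposed to regard the nodes as players instead, with combination rules as strategies and estimation accuracy as utility. For a static parameter, they reduced this game to a choice between information from good (low-noise) nodes and from common nodes. Using a pair approximation on regular graphs, they found the first choice to be evolutionarily stable.

Their view suggests that a network might be left to find its own rule. This raises a question that a two-strategy model cannot answer. If every node adopts the filter that is best for itself, how well does the network perform? The worst-case ratio to the best coordinated performance is called the price of anarchy \cite{poa}. We determine its order for the model (\ref{model}), when nodes may use causal linear filters with unlimited memory and exchange their estimates exactly. Our results under these assumptions are as follows.

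\begin{enumerate}
\item The game has a unique equilibrium outcome. A node that departs from it is strictly worse off, and best-response revisions lead to it from any initial filters (Theorem 1).
\item For a scalar parameter, to which (\ref{model}) reduces, we bound the equilibrium error of each node on every graph (Theorem 2). The error approaches that of a fusion center as $NDq\sum_i\sigma_i^{-2}\to0$, where $q$ is the drift variance.
\item The price of anarchy is at most $96N^{1/4}$, for every graph, noise profile and drift covariance (Theorem 3).
\item It is at least $cN^{1/4}$ for an absolute constant $c>0$ (Theorem 4). In the networks that show this, all nodes would gain that factor if one good node lost its sensor. These networks have unequal noise variances, sensorless relays, two nodes of high degree and a specified initial variance.
\end{enumerate}

The last result shows that stability and desirability can be far apart. Using the data of good nodes is part of the unique equilibrium, yet it can make every node worse off by an unbounded factor.

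Section II reviews earlier work, and Section III formulates the game. Section IV analyzes the diffusion of information at equilibrium. Section V determines the price of anarchy, and Section VI concludes. The longest proof is in the Appendix.

\section{Related Works}

For prescribed combination rules, the steady-state and tracking errors of diffusion LMS are analyzed in \cite{lms,limits,nonstat}. Self-interested nodes appear in \cite{yu,xu}, where transmission is costly and the question is whether to share at all. In our game sharing is free and automatic. The loss arises only because each node computes its estimate for its own use.

The exchange of conditional means goes back at least to Borkar and Varaiya \cite{bv}. For a static Gaussian parameter measured once, it reaches the centralized estimate \cite{dvz}. Mossel, Olsman and Tamuz \cite{mot} showed that $2ND$ rounds suffice, and named a changing state and strategic agents as directions for further work. Sayin, Kozat and Ba\c{s}ar \cite{skb} treated a static parameter with streaming data. They compared the exchange of estimates with an oracle that receives all data as fast as the graph permits. The two agree on trees but not on a cycle of four nodes. We use the same benchmark.

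The closest works with a changing state are \cite{fst,dgh}. Frongillo, Schoenebeck and Tamuz \cite{fst} showed that short-memory best responses can be worse than well-chosen fixed weights, and that a little more memory restores optimality on complete graphs. Dasaratha, Golub and Hak \cite{dgh} studied Bayesian agents with bounded memory. They found that good aggregation requires diverse signal qualities, and that equilibrium can otherwise be highly inefficient. These results do not settle what happens when memory is not a constraint. For that case we know of no earlier bound on the tracking loss that holds on all graphs, and of no example with unbounded loss.

Several ideas in our proofs have antecedents. That Bayesians cannot predict their future disagreement is due to Hanson \cite{hanson}, and Aaronson \cite{aar} bounded disagreement by the progress of learning. That agreement forces efficiency, because each node gives due weight to its own data, is used in \cite{dvz,mot}. Our lower bound rests on the masking of weak private signals by public information \cite{vives} and on confounding through common neighbors \cite{dh}. It has to control an infinite hierarchy of forecasts \cite{town}, for which we use a matrix norm of Jaffard's type \cite{jaf}.

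\section{Game Formulation}

\subsection{Strategies and Costs}

Let $\mathcal N_i$ be the neighborhood of node $i$, including $i$. In slot $t$, node $i$ has the information
\[
\mathcal F_{i,t}=\{\bm d_i(s):s\le t\}\cup\{\bm w_{j,s}:j\in\mathcal N_i,\ s<t\}.
\]
It produces an estimate $\bm w_{i,t}$, which its neighbors then observe. A \emph{strategy} is a sequence of linear maps from $\mathcal F_{i,t}$ to $\bm w_{i,t}$. Combine-then-adapt diffusion LMS with data-independent weights is one example. Put
\[
\MSD_i(t)=\E\|\bm w^0_t-\bm w_{i,t}\|^2,\quad \MSD_i=\limsup_{t\to\infty}\MSD_i(t).
\]
The cost of node $i$ is $\sum_t\lambda^t\MSD_i(t)$ for some $\lambda\in(0,1)$. The equilibrium will not depend on $\lambda$, so the nodes may be arbitrarily patient.

The price of anarchy is
\begin{equation}
\PoA(N)=\sup\frac{\MSD_i\text{ at equilibrium}}{\inf_{\text{strategy profiles}}\MSD_i},\label{poa}
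\end{equation}
where the supremum runs over all $N$-node instances of (\ref{model}) and all nodes $i$.

Information travels at most one hop per slot. The \emph{oracle} at node $i$ is the conditional mean of $\bm w_t^0$ given all $\bm d_k(s)$ with $s\le t-\dist(i,k)$. Let $\MSD_i^*$ be the lower limit of its mean-square error as $t\to\infty$. No protocol can do better, whatever the size of its messages. In particular, the denominator of (\ref{poa}) is at least $\MSD_i^*$.

\subsection{Equilibrium and Its Stability}

\emph{Theorem 1:} In the model (\ref{model}), a strategy profile is a Nash equilibrium if and only if, almost surely,
\begin{equation}
\bm w_{i,t}=\E[\bm w^0_t\mid\mathcal F_{i,t}]\quad\text{for all }i,t.\label{eq}
\end{equation}
An equilibrium exists, and all equilibria produce the same estimates. Any unilateral deviation that changes a node's estimates, even a nonlinear one, strictly raises its cost.

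Suppose also that, from any profile, the nodes switch one at a time to linear best responses, in rounds that each include every node. After $t$ rounds, the estimates of slots $1,\dots,t$ are permanently those of the equilibrium.

\begin{IEEEproof}
Fix linear strategies for all nodes but $i$. Let $\bm w^\circ_{j,s}$ be their estimates when $i$ always outputs zero. By linearity, whatever rule $i$ uses, $\bm w_{j,s}-\bm w^\circ_{j,s}$ is a fixed linear function of $\bm w_{i,1},\dots,\bm w_{i,s-1}$. By induction on $t$, the set $\mathcal F_{i,t}$ therefore generates the same $\sigma$-field as the data of $i$ up to slot $t$ together with its neighbors' $\bm w^\circ_{j,s}$, $s<t$.

This $\sigma$-field does not depend on the rule of $i$. Each term of the cost is thus minimized separately, and only by the conditional mean. The conditional mean is linear by Gaussianity, and its cost is finite because $\E\|\bm w_t^0\|^2$ grows linearly. This proves the characterization and the claim about deviations. Recursion (\ref{eq}) defines the estimates uniquely, slot by slot.

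For the last claim, suppose that the estimates of the slots before $t$ have settled. When node $i$ next revises, its estimate in slot $t$ satisfies (\ref{eq}) with the equilibrium inputs, and later revisions do not alter those inputs. So slot $t$ settles within one more round.
\end{IEEEproof}

\subsection{Reduction to a Scalar Parameter}

Choose an invertible $\bm V$ such that $\bm V\bm R_u^{-1}\bm V^T=\bm I$ and $\bm V\bm Q\bm V^T$ is diagonal. Then $\bm V\bm R_u^{-1}\bm U^T\bm d_i(t)$ equals $\bm V\bm w^0_t$ plus noise of covariance $\sigma_i^2\bm I$, and the rest of $\bm d_i(t)$ is independent noise. The $M$ coordinates form independent problems of the form
\begin{equation}
\theta_t=\theta_{t-1}+\omega_t,\qquad y_i(t)=\theta_t+v_i(t),\label{scalar}
\end{equation}
with $\Var\omega_t=q>0$ and $\Var v_i(t)=\sigma_i^2$. By induction, (\ref{eq}) acts on each coordinate separately, and so does the oracle. Their mean-square errors are sums of the scalar errors with the same positive weights. It is therefore enough to study (\ref{scalar}).

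We write $x_i(t)$ for the equilibrium estimate, and put
\begin{gather*}
e_i(t)=\theta_t-x_i(t),\qquad P_i(t)=\E e_i(t)^2,\\
P_i=\limsup_{t\to\infty} P_i(t).
\end{gather*}
The scalar version of $\MSD_i^*$ is $P_i^*$. For random variables, $\ip XY=\E XY$ and $\|X\|^2=\E X^2$.

\section{Diffusion Analysis}

The upper bound combines two facts. A node with a large error gives a large weight to its own recent data. Neighbors, on the other hand, cannot disagree in the same direction for long. Together these force each estimate to contain the data of many nodes, which is incompatible with a large error.

\subsection{Dynamics of Errors and Disagreements}

If node $k$ knows $x_j(s)$ in slot $t\ge s$, then $x_k(t)-x_j(s)$ is orthogonal to $e_k(t)$. Hence
\begin{equation}
\|x_k(t)-x_j(s)\|^2=P_j(s)+q(t-s)-P_k(t).\label{pyth}
\end{equation}
Applying this along a path gives, for any two nodes,
\begin{equation}
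P_k(t)\le P_j(s)+q(t-s)\quad\text{if }t-s\ge\dist(j,k).\label{lip}
\end{equation}
Since $P_j(s)\le\sigma_j^2$, every $P_k$ is finite.

\emph{Lemma 1:} Let $j,k$ be neighbors, and put $\Delta(s)=x_j(s)-x_k(s)$ and $W(s)=P_j(s)+P_k(s)$. For $1\le t_1<t_2$,
\[
\Big\|\sum_{s=t_1+1}^{t_2}\Delta(s)\Big\|^2\le4q(t_2-t_1)+2W(t_1)-2W(t_2).
\]

\begin{IEEEproof}
For $u<s$, both nodes know $\Delta(u)$ in slot $s$. It is therefore orthogonal to $\Delta(s)=e_k(s)-e_j(s)$, and the left side equals $\sum_s\|\Delta(s)\|^2$. Inserting $x_k(s-1)$ and using (\ref{pyth}),
\begin{align*}
\|\Delta(s)\|^2&\le2\|x_j(s)-x_k(s-1)\|^2\\
&\quad+2\|x_k(s)-x_k(s-1)\|^2\\
&=4q+4P_k(s-1)-2W(s).
\end{align*}
Average this with the bound obtained by exchanging $j$ and $k$, and sum over $s$.
\end{IEEEproof}

Fix a node $i$. Let $\mathcal B_r$ be the set of nodes within distance $r$ of $i$, and put $n_r=|\mathcal B_r|$ and $J_r=\sum_{k\in\mathcal B_r}\sigma_k^{-2}$.

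\emph{Lemma 2:} For integers $T\ge r\ge1$ and $L\ge1$, with $H=L+T+r$,
\begin{equation}
\sqrt{J_rL}\,\big(P_i-2\sqrt{P_iqH}\big)\le\sqrt{qH}+\sqrt{12\,qn_rr/T}.\label{master}
\end{equation}

\begin{IEEEproof}
Write $P=P_i$. We may assume $qH<P/4$, since otherwise the left side is not positive. Let $t\to\infty$ along a sequence on which $P_i(t)\to P$, and put
\[
t_2=t-r,\qquad t_1=t_2-T,\qquad t_0=t_1-L.
\]
By (\ref{lip}), for $k\in\mathcal B_r$ and $t_0\le s\le t_2$,
\begin{equation}
P-q(t-s)-o(1)\le P_k(s)\le P+qr+o(1).\label{two}
\end{equation}
Define
\[
\bar x_k=\frac1T\sum_{s=t_1+1}^{t_2}x_k(s),\qquad
\nu_k=\frac1{\sigma_k\sqrt L}\sum_{u=t_0+1}^{t_1}v_k(u),
\]
with $\nu_k=0$ for a sensorless node. The nonzero $\nu_k$ are orthonormal. We bound the Euclidean length of $(\ip{\bar x_k}{\nu_k})_{k\in\mathcal B_r}$ from both sides.

Let $k$ have a sensor, and let $t_0<u\le t_1<s\le t_2$. Since $e_k(s)$ is orthogonal to $y_k(u)$, and $\theta_s$ to $v_k(u)$,
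\begin{align*}
\ip{x_k(s)}{v_k(u)}&=\ip{e_k(s)}{\theta_u}\\
&=P_k(s)-\ip{e_k(s)}{\theta_s-\theta_u}\\
&\ge P-qH-\sqrt{(P+qH)qH}-o(1)\\
&\ge P-2\sqrt{PqH}-o(1).
\end{align*}
The length is thus at least the left side of (\ref{master}), up to $o(1)$.

For the other direction, write $\bar x_k=\bar x_i+(\bar x_k-\bar x_i)$. By (\ref{pyth}), (\ref{two}) and $P_i(t_0)\le P+o(1)$, we have $\|x_i(s)-x_i(t_0)\|^2\le qH+o(1)$ for $t_0\le s\le t_2$. The estimate $x_i(t_0)$ is orthogonal to every $\nu_k$, so Bessel's inequality gives
\[
\sum_k\ip{\bar x_i}{\nu_k}^2\le\|\bar x_i-x_i(t_0)\|^2\le qH+o(1).
\]
Next, take a shortest-path tree of $\mathcal B_r$ rooted at $i$. For a tree edge $f$, let $\bar\Delta_f$ be the difference of $\bar x$ across it. Lemma 1 and (\ref{two}) give
\[
\|\bar\Delta_f\|^2\le\frac{4qT+8qr}{T^2}+o(1)\le\frac{12q}T+o(1).
\]
Each $\bar x_k-\bar x_i$ is a sum of at most $r$ such differences. By the Cauchy--Schwarz and Bessel inequalities,
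\begin{align*}
\sum_k\ip{\bar x_k-\bar x_i}{\nu_k}^2&\le r\sum_f\sum_k\ip{\bar\Delta_f}{\nu_k}^2\\
&\le12\,qn_rr/T+o(1).
\end{align*}
The triangle inequality now yields (\ref{master}).
\end{IEEEproof}

\subsection{Steady-State Error Analysis}

\emph{Theorem 2:} In the equilibrium of the model (\ref{scalar}), for every node $i$ and every integer $r\ge1$ with $J_r>0$,
\begin{equation}
P_i\le\max\Bigg\{48qr,\ 4\sqrt{\frac q{J_r}}+26\bigg(\frac{q^3n_rr}{J_r}\bigg)^{1/4}\Bigg\}.\label{main}
\end{equation}

\begin{IEEEproof}
Suppose $P_i>48qr$, and take $L=T=\lfloor P_i/(48q)\rfloor$. Then $T\ge r$, $T\ge P_i/(96q)$ and $H\le3T\le P_i/(16q)$. The left side of (\ref{master}) is at least $\sqrt{J_rT}P_i/2$, so
\begin{align*}
P_i&\le2\sqrt{3q/J_r}+\frac2T\sqrt{12qn_rr/J_r}\\
&\le4\sqrt{q/J_r}+\frac{26^2}{P_i}\sqrt{q^3n_rr/J_r}.
\end{align*}
For positive numbers, $P\le A+B/P$ implies $P\le A+\sqrt B$.
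\end{IEEEproof}

The term $qr$ is the drift during transmission, and $\sqrt{q/J_r}$ is the cost of measurement noise. The fourth-root term is the cost of self-interest. It is negligible when the drift is slow.

\emph{Corollary 1:} In the model (\ref{scalar}), let $J=\sum_k\sigma_k^{-2}$ and $\chi=NDqJ$. If $\chi\le1$, then $P_i\le(1+C\chi^{1/8})P_{\rm cen}$ for all $i$. Here $C$ is an absolute constant, and $P_{\rm cen}$ is the steady-state error of a Kalman filter that receives all data without delay.

\begin{IEEEproof}
In Lemma 2 take $r=D$, $T=\lceil\sqrt{ND}\rceil$ and $L=KT$ with $K=\lceil\chi^{-1/4}\rceil$. Put $x=P_i\sqrt{J/q}$. Dividing (\ref{master}) by $\sqrt{qL}$ gives
\[
x-2\sqrt{2x(K+2)\sqrt\chi}\le\sqrt{1+2/K}+\sqrt{12/K},
\]
so $x\le1+O(\chi^{1/8})$. The scalar Riccati equation gives
\[
P_{\rm cen}=\tfrac12\big(\sqrt{q^2+4q/J}-q\big)\ge\big(1-\tfrac12\sqrt\chi\big)\sqrt{q/J},
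\]
and the claim follows.
\end{IEEEproof}

\emph{Corollary 2:} In the model (\ref{scalar}) with $\sigma_k=\sigma$ for all $k$, every node of every connected graph satisfies
\[
P_i\le4\sigma\sqrt{q/N}+96(q\sigma)^{2/3}.
\]

\begin{IEEEproof}
If $q\le\sigma^2$, use (\ref{main}) with $r=\lceil(\sigma^2/q)^{1/3}\rceil$, $J_r=n_r/\sigma^2$ and $n_r\ge\min\{r,N\}$. Otherwise use $P_i\le\sigma^2$.
\end{IEEEproof}

\section{Price of Anarchy}

\subsection{Upper Bound in All Graphs}

\emph{Lemma 3:} For every integer $r\ge0$,
\[
\frac1{P_i^*}\le\frac1{q(r+1)}+(r+1)J_r.
\]

\begin{IEEEproof}
For $t>r$, let
\[
X=\sum_{l=0}^r\bigg[\frac{\omega_{t-l}}{q(r+1)}-\Big(1-\frac l{r+1}\Big)\sum_{k\in\mathcal B_l}\frac{v_k(t-l)}{\sigma_k^2}\bigg],
\]
where sensorless nodes are omitted. Then $\ip X{\theta_{t-l}}=\max\{0,1-l/(r+1)\}$. Hence $X$ is orthogonal to every $y_k(t-l)$ with $k\in\mathcal B_l$, that is, to all data of the oracle. Its inner product with the oracle's error is therefore $\ip X{\theta_t}=1$. The claim follows from the Cauchy--Schwarz inequality and $\|X\|^2\le1/(q(r+1))+(r+1)J_r$.
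\end{IEEEproof}

\emph{Theorem 3:} In the equilibrium of the model (\ref{model}), every node satisfies
\[
\MSD_i\le96\,N^{1/4}\,\MSD_i^*.
\]

\begin{IEEEproof}
By Section III-C it suffices to treat (\ref{scalar}). Take $r=\lfloor2P_i^*/q\rfloor$. Then $q(r+1)>2P_i^*$, and Lemma 3 gives $(r+1)J_r\ge1/(2P_i^*)$.

If $r=0$, this says $\sigma_i^2\le2P_i^*$, so $P_i\le2P_i^*$. If $r\ge1$, then $q\le qr\le2P_i^*$ and $q/J_r\le4qrP_i^*\le8(P_i^*)^2$. Theorem 2 yields
\[
P_i/P_i^*\le\max\{96,\ 4\sqrt8+26(32N)^{1/4}\}\le96N^{1/4},
\]
as required.
\end{IEEEproof}

\subsection{Networks That Attain the Bound}

The network has two \emph{good nodes} $a$ and $b$, $n$ sensorless \emph{relays}, and $n$ \emph{common nodes}. Relay $p$ is joined to $a$, to $b$ and to common node $p$. There are no other edges. Given a small constant $\delta>0$, choose
\begin{equation}
0<h\le\tfrac18,\qquad\epsilon=\delta^2h^2,\qquad n\ge1+1/\epsilon,\label{par1}
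\end{equation}
and set
\begin{equation}
\begin{gathered}
q=\frac{2h^2}{1-2h},\qquad\Var\theta_0=h,\\
\sigma_a^2=\sigma_b^2=1,\qquad\sigma^2_{\rm common}=\frac n{(n-1)\epsilon}.
\end{gathered}\label{par2}
\end{equation}
Let $y_p$ be the data of common node $p$, and let $\bar y$ be their average over $p$. Then $\bar y(t)$ measures $\theta_t$ with noise variance $\tau=1/((n-1)\epsilon)\le1$. For large $n$, the common nodes together are far more accurate than the good nodes.

\emph{Theorem 4:} There is an absolute constant $\delta>0$ such that the following holds under (\ref{par1}) and (\ref{par2}).
\begin{enumerate}
\item[(a)] At equilibrium, $P_i(t)\ge h/2$ for all nodes $i$ and all $t\ge1$.
\item[(b)] If the sensor of $b$ is removed, the new equilibrium has $P_i\le\sqrt{q\tau}+4q$ for all nodes $i$.
\end{enumerate}
Consequently, there is an absolute constant $c>0$ such that, in the model (\ref{model}) with any dimension $M$ and any $N\ge2$,
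\begin{equation}
cN^{1/4}\le\PoA(N)\le96N^{1/4}.\label{law}
\end{equation}

\begin{IEEEproof}
We first record a formula. Suppose that the conditional mean of $\theta_t$ is formed from jointly Gaussian observations. Suppose that one of them is $\zeta+v$, with $v$ independent of $\theta_t$, $\zeta$ and the others. Since the error is orthogonal to $\zeta+v$, that observation has the coefficient
\begin{equation}
\Cov(\theta_t,\zeta\mid\text{observations})/\Var v.\label{coef}
\end{equation}

In particular, common node $p$ gives its newest measurement a positive coefficient. Its only other inputs come from relay $p$, so the relay recovers the measurements one by one. With or without the sensor of $b$, the estimate of relay $p$ in slot $t+1$ is therefore
\begin{equation}
z_p(t)=\E[\theta_t\mid x_a(s),x_b(s),y_p(s):s\le t].\label{relay}
\end{equation}
Part (a) is derived from (\ref{coef}) and (\ref{relay}) in the Appendix.

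For (b), node $b$ now sees only the relays, which $a$ also sees. So $a$ knows the estimates of $b$. By (\ref{coef}), $y_p(t)$ has a positive coefficient in $z_p(t)$. By induction, $a$ knows every $y_p(s)$ with $s\le t-2$ in slot $t$. The Kalman filter for $\bar y$ has steady-state error at most $\sqrt{q\tau}$, so $P_a\le\sqrt{q\tau}+2q$. All nodes are within distance two of $a$, and (\ref{lip}) gives (b).

For (\ref{law}), take $h=(n-1)^{-1/4}$, which satisfies (\ref{par1}) for large $n$. Since $q\le3h^2$, the bound in (b) is at most $(2/\delta+12)h^2$. The profile in (b) is available in the original game, because $b$ can ignore its data. By (a), the ratio in (\ref{poa}) is at least a constant times $1/h=(n-1)^{1/4}$, and $N=2n+2$.

For odd $N$, attach to $a$ one sensorless node, which merely repeats the estimates of $a$. For small $N$, use $\PoA(N)\ge1$. For $M>1$, take independent copies of the scalar problem. The upper bound is Theorem 3.
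\end{IEEEproof}

\textbf{Remark:} Each relay gives its common node the tiny weight that suits its own estimate. If $a$ knew all the other inputs of the relays, it could subtract them and amplify what remains. The noise of $b$ prevents this. It enters all $n$ relay messages identically, so averaging does not reduce it. Node $a$ obstructs $b$ in the same way. By Theorem 1, neither gains by ignoring its sensor while the other filters stay fixed.

Since (a) and (b) hold at all nodes at once, (\ref{law}) also holds for the network-average MSD. Moreover, for all parameters in (\ref{par1}), the fourth-root term of (\ref{main}) with $r=4$ has order $h$, and $P_i/P_{\rm cen}$ has order $\chi^{1/4}$. Thus that term is needed in Theorem 2, and a bound on $\chi$ is needed in Corollary 1.

\section{Conclusion}

We studied an adaptive network as a game in which every node chooses its entire linear filter. For Gaussian random-walk tracking with common regressors, the price of anarchy has exact order $N^{1/4}$. When the drift is slow relative to the size, diameter and total precision of the network, self-interest gives nearly centralized accuracy. When it is faster, good nodes can permanently mask the information held by the rest of the network. The proofs do not cover node-dependent or random regressors, unknown statistics or noisy links. We also leave open whether the exponent $1/4$ is attained with bounded degrees or with identical sensors.

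\appendix[Proof of Theorem 4(a)]

We show that, at all times, the useful information reaching each node from the good nodes is equivalent to their raw data, slightly perturbed by $\bar y$. Put $\eta=\delta h$, so that $\epsilon/h=\delta\eta$. The letter $C$ denotes absolute constants that do not depend on $\delta,h,n$ or time. The constant $\delta\le1/2$ is taken small enough for finitely many conditions of the form $C\delta\le1/2$.

\subsection{A Matrix Norm}

Let $\phi(d)=h/(1+h|d|)^2$. For a finite matrix indexed by slots, put
\[
\pn{\s W}=\max_{s,u}|\s W_{su}|/\phi(s-u).
\]
For a block matrix, take the maximum over its blocks. We have $\sum_d\phi(d)\le3$, and $\phi(u)\le4\phi(d)$ when $|u|\ge|d|/2$. Hence $\phi*\phi\le24\phi$, and for single blocks
\begin{equation}
\pn{\s W\s W'}\le24\pn{\s W}\pn{\s W'}.\label{alg}
\end{equation}
The norm is invariant under transposition, and $\pn{\s I}=1/h$. Also,
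\begin{equation}
\phi(d\pm1)\le2\phi(d),\qquad h(1-h)^{|d|}\le2\phi(d).\label{facts}
\end{equation}
Let $\s S$ be the delay matrix, with $\s S_{s,s-1}=1$ and all other entries zero. Multiplication by $\s S$ at most doubles the norm.

Call a lower triangular matrix $\s W$ \emph{$\mu$-smooth} if $\pn{\s W}\le\mu$ and
\[
|\s W_{su}-\s W_{s-1,u}|\le\mu h\,\phi(s-u)\quad\text{for }u\le s-3.
\]

\emph{Lemma 4:} If $\s W$ is $\mu$-smooth and $0\le\rho\le1-h$, then $\pn{(\s I+\rho\s S)^{-1}\s W}\le C\mu$.

\begin{IEEEproof}
Let $\s R=(\s I+\rho\s S)^{-1}$. Its entries are $(-\rho)^{s-u}$ for $u\le s$, so $\pn{\s R}\le2/h$. We have
\[
(1+\rho)\s R\s W=\s W+\rho\,\s R(\s I-\s S)\s W.
\]
Split $(\s I-\s S)\s W$ into two parts. The part with $s-u\ge3$ has norm at most $\mu h$, and (\ref{alg}) applies. The other part occupies three diagonals and has entries of size at most $2\mu h$. By (\ref{facts}), its product with $\s R$ also has norm at most $C\mu$.
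\end{IEEEproof}

\subsection{Conditional Covariances}

Let $Z=(\theta_s,\bar y(s))_{1\le s\le t}$ and $\xi_p=y_p-\bar y$. The family $(\xi_p)_p$ is independent of $(Z,v_a,v_b)$, and each $\xi_p$ is white with variance $1/\epsilon$.

Let $\alpha=\s A\bar y$ and $\beta=\s B\bar y$, where $\s A$ and $\s B$ are lower triangular with norms at most $3\eta$. We use two sets of observations:
\begin{align*}
\mathcal G_t&=\{y_a(s):s\le t\}\cup\{y_b(s)+\beta_s:s\le t-2\},\\
\mathcal R_t&=\{y_a(s)+\alpha_s,\ y_b(s)+\alpha_s,\ y_p(s):s\le t\}.
\end{align*}
Each observation is a linear function of $Z$ plus its own independent noise, namely $v_a(s)$, $v_b(s)$ or $\xi_p(s)$. The \emph{plain version} of either set is obtained by putting $\alpha=\beta=0$ and deleting $y_p$.

Given a plain set, $Z$ has covariance
\[
\s K^0=\begin{pmatrix}\Sigma&\Sigma\\ \Sigma&\Sigma+\tau\s I\end{pmatrix}.
\]
Let $\pi_s$ be the variance of $\theta_s$ given the plain observations up to slot $s$. The Kalman smoother \cite{rts} gives $\Sigma_{ss}\le\pi_s$, $\Sigma_{tt}=\pi_t$, and
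\[
\Sigma_{su}=\Sigma_{ss}\prod_{l=u}^{s-1}\frac{\pi_l}{\pi_l+q}\qquad(u\le s).
\]
By (\ref{par2}), $(h+q)^{-1}+2=h^{-1}$. For the plain $\mathcal R_t$ we thus have $\pi_s=h$ for all $s$, and
\begin{equation}
\Sigma_{tu}=h(1-2h)^{t-u}.\label{plainR}
\end{equation}
For the plain $\mathcal G_t$ with $t\ge2$, we have $\pi_s=h$ for $s\le t-2$. The last two values are $\pi_{t-1}=\kappa'=h/(1-h)$ and $\pi_t=\kappa=((\kappa'+q)^{-1}+1)^{-1}$. Hence
\begin{equation}
\Sigma_{tt}=\kappa,\qquad\Sigma_{t,t-1}=\kappa\rho,\qquad\rho=\frac{\kappa'}{\kappa'+q}.\label{plainG}
\end{equation}
For $t=1$, $\Sigma_{11}=\kappa'$. Since $h\le1/8$, we have $h\le\kappa'\le\kappa\le2h$. Also $q/\kappa'\ge2h$, so $\rho\le1-h$. In all cases $0\le\Sigma_{su}\le2h(1-h)^{|s-u|}$, and therefore $\pn\Sigma\le4$.

\emph{Lemma 5:} The covariance $\s K$ of $Z$ given $\mathcal G_t$, or given $\mathcal R_t$, satisfies $\pn{\s K-\s K^0}\le C\eta$. Moreover, for $\gamma\in\{\alpha,\beta\}$ and $s,u\le t$, the conditional covariances satisfy
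\begin{equation}
\begin{gathered}
|\Cov(\theta_s,\theta_u)|\le C\phi(s-u),\\
|\Cov(\theta_s,\gamma_u)|+|\Cov(\gamma_s,\gamma_u)|\le C\eta\,\phi(s-u).
\end{gathered}\label{cov}
\end{equation}

\begin{IEEEproof}
The difference $\Lambda=\s K^{-1}-(\s K^0)^{-1}$ is a sum of at most two matrices
\[
\begin{pmatrix}0&\s W\\ \s W^T&\s W^T\s W\end{pmatrix},
\]
where $\s W$ is $\s A$, or is $\s B$ with its last two rows set to zero. For $\mathcal R_t$ there is also a term $\epsilon\s I$ in the lower right block. By (\ref{alg}) and $\epsilon/h\le\eta$, we get $\pn\Lambda\le C\eta$.

Since $\pn\Sigma\le4$ and $\tau\le1$, multiplication by $\s K^0$ increases norms by at most a constant factor. The identity
\[
\s K-\s K^0=-\s K^0\Lambda\s K^0-\s K^0\Lambda(\s K-\s K^0)
\]
gives $\pn{\s K-\s K^0}\le C\eta+C\eta\pn{\s K-\s K^0}$. This proves the first claim for small $\delta$. Multiplying the blocks of $\s K$ by $\s A$ or $\s B$ and their transposes gives (\ref{cov}).
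\end{IEEEproof}

\subsection{Induction on Time}

Let $\bar z$ be the average of the relay estimates (\ref{relay}). We construct lower triangular matrices $\s A$, $\Gamma$ and $\s B=2\s A+\Gamma$ one row at a time, by equations (\ref{defA}) and (\ref{defG}) below. We claim that for every $t$ the following hold.
\begin{enumerate}
\item[(i)] The leading $t\times t$ submatrices satisfy $\pn{\s A}\le\eta$ and $\pn{\Gamma-\epsilon\s I}\le\epsilon$.
\item[(ii)] The variables $\bar z(s)$, $s\le t$, span the same space as the variables $y_a(s)+y_b(s)+\beta_s$, $s\le t$. Each $z_p(s)-\bar z(s)$ is a linear function of $\xi_p$.
\end{enumerate}
Claim (i) implies $\pn{\s B}\le2\eta+\epsilon/h+\epsilon\le3\eta$, so Lemma 5 applies. Both claims are empty for $t=0$. Assume that they hold at all times before $t$. Rows not yet constructed are read as zero when Lemma 5 is applied.

\emph{Step 1: the good nodes.} In slot $s\le t$, node $a$ has its own data and all $z_p(u)$ with $u\le s-2$. The differences $z_p-\bar z$ are independent of $(Z,v_a,v_b)$ and can be discarded. By (ii), $x_a(s)=\E[\theta_s\mid\mathcal G_s]$, and symmetrically for $b$. Write $\Cov_s$ for covariance given $\mathcal G_s$. By (\ref{coef}),
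\begin{equation}
x_a=\s Xy_a+\s Y(y_b+\beta),\quad x_b=\s Xy_b+\s Y(y_a+\beta),\label{hub}
\end{equation}
where
\begin{align*}
\s X_{su}&=\Cov_s(\theta_s,\theta_u)&&(u\le s),\\
\s Y_{su}&=\Cov_s(\theta_s,\theta_u+\beta_u)&&(u\le s-2),
\end{align*}
and all other entries vanish. By Lemma 5,
\begin{equation}
P_a(s)=P_b(s)=\s X_{ss}\ge h-C\eta h\ge h/2.\label{lowG}
\end{equation}
We can therefore define row $t$ of $\s A$ by row $t$ of the triangular system
\begin{equation}
(\s X+\s Y)\s A=\s Y\s B.\label{defA}
\end{equation}
The right side uses only the first $t-2$ rows of $\s B$. Now (\ref{hub}) becomes $x_a=\s X(y_a+\alpha)+\s Y(y_b+\alpha)$, with the symmetric formula for $x_b$. This system is block triangular in time, with invertible diagonal blocks $\s X_{ss}\s I_2$. Hence
\begin{multline}
\operatorname{span}\{x_a(u),x_b(u)\}_{u\le s}\\
=\operatorname{span}\{y_a(u)+\alpha_u,\ y_b(u)+\alpha_u\}_{u\le s}\label{span}
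\end{multline}
for every $s\le t$.

\emph{Step 2: the bound on $\s A$.} Substituting $\s B=2\s A+\Gamma$ in (\ref{defA}) gives $(\s X-\s Y)\s A=\s Y\Gamma$. We write this as
\begin{equation}
\kappa(\s I+\rho\s S)\s A=\s Y\Gamma+\s E\s A,\label{fix}
\end{equation}
where $\s E$ is $\kappa(\s I+\rho\s S)-\s X+\s Y$ with its $(1,1)$ entry replaced by zero. The replacement has no effect, because the first row of $\s A$ is zero by (\ref{defA}).

By (\ref{plainG}) and Lemma 5, the entries of $\s E$ with $s-u\in\{0,1\}$ have size at most $C\eta h$. For $u\le s-2$, we have $\s E_{su}=\Cov_s(\theta_s,\beta_u)$. Thus (\ref{cov}) gives $\pn{\s Y}\le C$ and $\pn{\s E}\le C\eta$.

We next show that both matrices are smooth. Let $u\le s-3$, let $\zeta$ be $\theta_u+\beta_u$ or $\beta_u$, and put $\tilde\zeta=\zeta-\E[\zeta\mid\mathcal G_{s-1}]$. Up to an element of the span of $\mathcal G_{s-1}$, the estimate $x_a(s)$ equals
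\[
\s X_{ss}y_a(s)+\s Y_{s,s-2}\big(y_b(s-2)+\beta_{s-2}\big).
\]
The variables $\omega_s$, $v_a(s)$ and $v_b(s-2)$ are independent of $\tilde\zeta$. Therefore
\begin{align*}
\Cov_s(\theta_s,\zeta)&=\ip{\theta_s-x_a(s)}{\tilde\zeta}\\
&=(1-\s X_{ss})\Cov_{s-1}(\theta_{s-1},\zeta)\\
&\quad-\s Y_{s,s-2}\Cov_{s-1}(\theta_{s-2}+\beta_{s-2},\zeta).
\end{align*}
Both $\s X_{ss}$ and $|\s Y_{s,s-2}|$ are at most $Ch$. By (\ref{cov}) and (\ref{facts}), $\s Y$ is $C$-smooth and $\s E$ is $C\eta$-smooth.

Multiply (\ref{fix}) by $\kappa^{-1}(\s I+\rho\s S)^{-1}$, and apply Lemma 4 to $\s Y$ and $\s E$. The last two columns of $\s Y$ vanish. On the rows that enter the product, $\Gamma$ is thus $\epsilon\s I$ plus a matrix of norm at most $\epsilon$. Since $\kappa\ge h$,
\[
\pn{\s A}\le\frac Ch\big(\epsilon+\eta\pn{\s A}\big)=C\delta\eta+C\delta\pn{\s A}.
\]
For small $\delta$ this gives $\pn{\s A}\le\eta$ on the $t\times t$ submatrix.

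\emph{Step 3: the relays.} By (\ref{relay}) and (\ref{span}), $z_p(s)=\E[\theta_s\mid\mathcal R_s]$ for $s\le t$. By (\ref{coef}),
\begin{equation}
z_p=\s F(y_a+y_b+2\alpha)+\epsilon\,\s Gy_p,\label{zp}
\end{equation}
where $\s F$ and $\s G$ are lower triangular, do not depend on $p$, and have entries
\begin{align*}
\s F_{su}&=\Cov(\theta_s,\theta_u+\alpha_u\mid\mathcal R_s),\\
\s G_{su}&=\Cov(\theta_s,\bar y(u)\mid\mathcal R_s).
\end{align*}
Let $\s F^0=h(\s I-(1-2h)\s S)^{-1}$, whose rows are given by (\ref{plainR}). By Step 2 and Lemma 5, both $\pn{\s F-\s F^0}$ and $\pn{\s G-\s F^0}$ are at most $C\eta$. In particular, $\s F$ has a positive diagonal. Define row $t$ of $\Gamma$ by
\begin{equation}
\s F\Gamma=\epsilon\,\s G.\label{defG}
\end{equation}
Then (\ref{zp}) gives $\bar z=\s F(y_a+y_b+\beta)$ and $z_p-\bar z=\epsilon\,\s G\xi_p$. This proves (ii).

Put $\Gamma'=\Gamma-\epsilon\s I$. Equation (\ref{defG}) reads
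\[
\s F^0\Gamma'=\epsilon(\s G-\s F)-(\s F-\s F^0)\Gamma'.
\]
Multiplication by $(\s F^0)^{-1}$ increases norms by a factor of at most $3/h$. Hence $\pn{\Gamma'}\le C\delta(\epsilon+\pn{\Gamma'})$, and $\pn{\Gamma'}\le\epsilon$ for small $\delta$. This proves (i) and completes the induction.

\emph{Step 4: the errors.} The good nodes satisfy (\ref{lowG}). Everything known to common node $p$ in slot $t$, or to relay $p$ in slot $t+1$, lies in the span of $\mathcal R_t$. By (\ref{plainR}) and Lemma 5, their errors are at least
\[
\Var(\theta_t\mid\mathcal R_t)\ge h-C\eta h\ge h/2.
\]
In slot $1$ a relay has error $h+q$. This proves Theorem 4(a).\hfill$\blacksquare$

\end{document}
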